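\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\mc}{\mathcal}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf Exact Regularization Thresholds for Online Feedback
Optimization\\ of Linear Monotone Systems at Arbitrary Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Feedback Optimization (OFO) of a stable linear monotone plant
tolerates any control gain if the input cost is convex enough. Convexity
is usually obtained by regularization, which biases the operating point.
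We determine how much is needed for stable linear plants whose channels
have nonnegative steady-state gains, known shapes, and unknown time
constants. Let the input cost be $\mu$-strongly convex, the output cost
convex and $L$-smooth, the input set compact and convex, and let $S$ be
the steady-state gain. We prove global asymptotic stability at every
control gain if $\mu>\kappa L\|S\|^2$, where $\kappa$ is the value of a
three-variable convex program on the Nyquist plots of the shapes. No
smaller constant is valid for the whole class of plants. A second exact
constant governs time-varying costs. For monotone networks whose simple
input-output paths visit at most $d$ states, both constants equal
$\cos^{d+2}(\pi/(d+2))$, whereas the known small-gain condition has
constant $1$. For acyclic networks with $d\geq2$ and fixed costs, the
constant is strictly smaller still; it is $5/27$ for $d=2$.
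\end{abstract}

\section{Introduction}

In Online Feedback Optimization (OFO) \cite{Survey}, an optimization
algorithm serves as a controller: it reads the measured output of a plant
and moves the input toward the best steady state. The only model it needs
is the steady-state sensitivity. The standard stability guarantees ask
that the algorithm be slow compared with the plant
\cite{Timescale,Colombino,Carnevale}, and this limits how quickly the loop
can react to disturbances.

Two remedies are available. One is to add an estimator, which requires a
dynamic model of the plant \cite{Yousefi}. The other, due to Bianchi and
D\"orfler, is to keep the controller and make the input cost sufficiently
convex \cite{BD1,BD2}. For monotone plants, they use the small-gain theory
of \cite{AngeliSontag} to obtain conditions that involve steady-state data
only. Their explicit multivariable result \cite[Cor.~1]{BD2} concerns box
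constraints and the costs $\frac\mu2|u|^2$ and $\frac L2|y|^2$. It gives
convergence at every gain if
\begin{align}\label{eq:smallgain}
  \mu>L\|S\|^2,
\end{align}
where $S$ is the steady-state gain. Other costs are allowed under sign
conditions on their Hessians.

Condition \eqref{eq:smallgain} is expensive: in a scalar regulation
problem, a controller that obeys it rejects less than half of a constant
disturbance. It also leaves some cheap information unused. One may have no
estimate of the rates of a compartmental network, and yet know its wiring
diagram, or know that each channel consists of two lags. This suggests the
question that we study: if the structure of the plant is known but its time
constants are not, what is the least convexity that makes every gain safe?

The closest tool is the secant criterion \cite{Tyson,Thron}, which improves
on the small-gain test for a single loop of lags. It has been extended to
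output strictly passive blocks \cite{SontagSecant,AS06,Chaffey}, to other
classes of blocks \cite{Pates}, and to certain branched and cactus graphs
\cite{AS08,Cactus}. For a plant that is one chain of $d$ lags, it already
permits the factor
\begin{align}\label{eq:cd}
  c_d:=\cos^{d+2}\Big(\frac{\pi}{d+2}\Big)
\end{align}
on the right of \eqref{eq:smallgain}, the two additional blocks being the
controller and the output gradient. Multivariable OFO is not a single loop,
since the costs and constraints couple all channels with arbitrary signs.
We will see that $c_d$ is the right constant for some classes of networks
and too large for others.

\emph{Contributions}: We consider stable linear plants whose channels are
nonnegative combinations of given shapes, each with its own unknown time
constant. The input cost is strongly convex, the output cost is convex and
smooth, and the input set is compact and convex. No sign conditions are
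imposed on the costs.

Our main result (Theorem~\ref{th:fixed}) is a formula for the smallest
factor that can be inserted in \eqref{eq:smallgain} for such a class. Above
it, OFO is globally asymptotically stable at every gain. Below it, some
plant in the class oscillates under quadratic costs.
Theorem~\ref{th:varying} gives the corresponding formula for time-varying
costs. We then evaluate both formulas for monotone networks in terms of
their \emph{depth}, the largest number of states on a simple input-output
path (Theorem~\ref{th:depth} and Table~\ref{tab}). The number of states
plays no role. Finally, we extend the bound $c_d$ to networks with
nonlinear outflow kinetics and fixed costs (Theorem~\ref{th:nonlinear}).
General nonlinear monotone plants, which \cite{BD2} covers, are outside our
scope.

\begin{table}[t]
\centering
\caption{Smallest valid factor in \eqref{eq:smallgain} for classes of
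linear monotone plants.}\label{tab}
\begin{tabular}{lcc}
\toprule
Class & Fixed costs & Time-varying costs\\
\midrule
Depth $\leq d$ & $c_d$ & $c_d$\\
Acyclic, depth $1$ & $1/8$ & $1/8$\\
Acyclic, depth $\leq 2$ & $5/27$ & $1/4$\\
Acyclic, depth $\leq d$, $d\geq2$ & in $[c_{d-1},c_d)$ & $c_d$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:problem} describes the setup, and Section~\ref{sec:main}
states the two formulas. Section~\ref{sec:networks} specializes them to
monotone networks. Examples follow in Section~\ref{sec:examples}, and open
questions in Section~\ref{sec:directions}. The proofs are collected in the
appendix.

\subsection{Notation and background}\label{sec:notation}

We write $\jj$ for the imaginary unit, $a^*$ for the conjugate transpose,
$|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and
$\|\cdot\|_2$ for the $L^2$ norm of a signal. The space $H^1$ consists of
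the absolutely continuous signals that lie in $L^2$ together with their
derivative. A linear map $F$ on a real Euclidean space is \emph{firmly
nonexpansive} if $|Fe|^2\leq\langle Fe,e\rangle$ for all $e$; in this case
$\|F\|\leq1$.

\emph{Convex analysis} \cite{HUL}: If $\Phi$ is convex and $L$-smooth
(i.e., $\nabla\Phi$ is $L$-Lipschitz), then
\begin{align}\label{eq:coco}
 \langle\nabla\Phi(y)-\nabla\Phi(y'),y-y'\rangle
 \geq\tfrac1L|\nabla\Phi(y)-\nabla\Phi(y')|^2.
\end{align}
The subdifferential of the maximum of a compact family of convex quadratic
functions is the convex hull of the gradients of the active ones.

\emph{Projected dynamical systems} \cite{Cojocaru}: For a closed convex set
$\mc U$, let $\Pi_{\mc U}(u,e)$ be the projection of $e$ on the tangent
cone of $\mc U$ at $u$. Then $\Pi_{\mc U}(u,e)=e-\nu$, where $\nu$ belongs
to the normal cone $\mathrm N_{\mc U}(u)$ and is orthogonal to
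$\Pi_{\mc U}(u,e)$. The projection of a locally Lipschitz vector field has
unique Carath\'eodory solutions, which exist as long as they stay bounded.

\emph{Bounded real lemma} \cite{DP}: If $A$ is Hurwitz and
$\sup_\omega\|C(\jj\omega I-A)^{-1}B+D\|<\varrho$, then there is $P\succ0$
such that $2x^\top P(Ax+Bv)+|Cx+Dv|^2-\varrho^2|v|^2$ is negative definite
in $(x,v)$.

\section{Problem statement}\label{sec:problem}

The plant is
\begin{align}\label{eq:plant}
 \dot x=Ax+Bu+w,\qquad y=Cx,
\end{align}
where $x\in\R^n$, $u\in\R^m$, $y\in\R^p$, the matrix $A$ is Hurwitz, and
$w$ is an unmeasured constant. We put $G(s)=C(sI-A)^{-1}B$ and $S=G(0)$, so
that the steady-state output is $k_y(u)=Su-CA^{-1}w$. The desired operating
point solves
\begin{align}\label{eq:opt}
 \min_{u\in\mc U}\ \Phi_u(u)+\Phi_y(k_y(u)),
\end{align}
and the OFO controller with gain $\alpha>0$, as in \cite{BD2}, is
\begin{align}\label{eq:ofo}
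 \dot u=\Pi_{\mc U}\big(u,-\alpha(\nabla\Phi_u(u)+S^\top\nabla\Phi_y(y))\big).
\end{align}

\begin{assumption}\label{asm:cost}
The set $\mc U$ is nonempty, compact and convex. The function $\Phi_u$ is
$\mu$-strongly convex with locally Lipschitz gradient, and $\Phi_y$ is
convex and $L$-smooth, where $\mu,L>0$.
\end{assumption}

Under this assumption, \eqref{eq:opt} has a unique solution $u^\star$; we
denote the corresponding steady state by $x^\star$, and put
$y^\star=Cx^\star$. Closed-loop solutions starting in $\R^n\times\mc U$ are
bounded, because $\mc U$ is compact and $A$ is Hurwitz. Hence they exist
for all $t\geq0$.

We now describe what is known about the dynamics. A \emph{family of shapes}
is a nonempty set $\mc G$ of stable, strictly proper, real rational
functions $g$ with $g(0)=1$, uniformly bounded on the imaginary axis.

\begin{assumption}\label{asm:class}
The plant is \emph{of class $\mc G$}: each entry of $G(s)$ is a finite sum
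of terms $\beta g(\tau s)$, with $\beta\geq0$, $\tau>0$ and $g\in\mc G$.
All three may vary from term to term.
\end{assumption}

The motivating case is that of \emph{monotone} plants, for which $A$ is
Metzler and $B,C$ are nonnegative. Their impulse responses are nonnegative,
so $|G_{lk}(\jj\omega)|\leq S_{lk}$. Thus any monotone plant satisfies
Assumption~\ref{asm:class} with $\mc G$ containing the functions
$G_{lk}/S_{lk}$ for which $S_{lk}>0$.

Our problem is to find the smallest $c$ for which $\mu>cL\|S\|^2$ ensures
convergence for all $\alpha>0$, for all costs and constraints in
Assumption~\ref{asm:cost}, and for all plants of class $\mc G$, of any
dimensions.

\section{Exact thresholds for OFO}\label{sec:main}

The answer depends on $\mc G$ only through the compact set
\begin{align*}
 \mc Z=\operatorname{cl}\{g(\jj\omega)\mid g\in\mc G,\ \omega>0\},
\end{align*}
which contains $0$ and $1$. Only positive frequencies enter, so $\mc Z$
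need not be symmetric about the real axis. For $\zeta\in\Cx$ and
$\eta\geq0$, let
\begin{align*}
 \rho(\zeta,\eta)=\max_{z\in\mc Z}|1+\jj\eta-\zeta z|,
\end{align*}
and define
\begin{align}
 \kappa(\mc G)&=\min_{\re\zeta>0,\ \eta\geq0}\
   \frac{\rho(\zeta,\eta)^2}{4\re\zeta},\label{eq:kappa}\\
 \gamma(\mc G)&=\min_{\zeta\in\R,\ \zeta>0}\
   \frac{\rho(\zeta,0)^2}{4\zeta}.\label{eq:gamma}
\end{align}
Both programs are convex, since their objectives are maxima of
quadratic-over-linear functions.

\begin{proposition}\label{prop:basic}
The two minima are attained, and
$\frac18\leq\kappa(\mc G)\leq\gamma(\mc G)$. Under
Assumption~\ref{asm:class}, for all $\omega\geq0$,
\begin{align}\label{eq:entrywise}
 \|(1+\jj\eta)S-\zeta G(\jj\omega)\|\leq\rho(\zeta,\eta)\|S\|.
\end{align}
\end{proposition}

\begin{theorem}[Fixed costs]\label{th:fixed}
Let $\mc G$ be a family of shapes.
\begin{enumerate}
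\item[(i)] Let Assumptions~\ref{asm:cost} and \ref{asm:class} hold, with
$\mu>\kappa(\mc G)L\|S\|^2$. Then $(x^\star,u^\star)$ is globally
asymptotically stable for \eqref{eq:plant},\eqref{eq:ofo}, for every
$\alpha>0$.
\item[(ii)] Let $0<c<\kappa(\mc G)$. There are a diagonal plant of class
$\mc G$ with $S=I$ and $m\leq12$, a box $\mc U$, quadratic costs satisfying
Assumption~\ref{asm:cost} with $\mu=c$ and $L=1$, and a gain $\alpha>0$,
for which \eqref{eq:plant},\eqref{eq:ofo} has a nonconstant periodic
solution.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof of (i) uses multipliers of Popov and Zames--Falb type
\cite{ZamesFalb,Safonov}, and \eqref{eq:kappa} is related to the off-axis
circle criterion \cite{Cho}. Such arguments normally give sufficient
conditions only. Here the time constants are unknown, which leads to the
scale-free multipliers $|\omega|$ and $\jj\omega$. Part (ii) shows that
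these lose nothing: the optimality conditions of \eqref{eq:kappa} produce
the destabilizing costs. In particular, over the class, nonquadratic costs
and active constraints are no worse than quadratic costs.
\end{remark}

Large gains are most useful when the problem changes over time. One then
wants the loop to forget its initial condition, and the relevant constant
becomes $\gamma(\mc G)$.

\begin{theorem}[Time-varying costs]\label{th:varying}
Let $\mc G$ be a family of shapes, and allow $w$, $\nabla\Phi_u$ and
$\nabla\Phi_y$ to depend continuously on $t$.
\begin{enumerate}
\item[(i)] Let Assumption~\ref{asm:cost} hold at each $t$ with the same
$\mc U,\mu,L$, let Assumption~\ref{asm:class} hold, and let
$\mu>\gamma(\mc G)L\|S\|^2$. For every $\alpha>0$ there are
$K,\epsilon>0$ such that the difference $\Delta$ of any two solutions of
\eqref{eq:plant},\eqref{eq:ofo} satisfies
$|\Delta(t)|\leq Ke^{-\epsilon t}|\Delta(0)|$.
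\item[(ii)] Let $0<c<\gamma(\mc G)$ and $\alpha>0$. There are a diagonal
plant of class $\mc G$ with $S=I$ and $w=0$, a box $\mc U$, and periodic
quadratic costs with $\mu=c$ and $L=1$, such that $u^\star=0$ at all times
but \eqref{eq:plant},\eqref{eq:ofo} has a nonconstant periodic solution.
\end{enumerate}
\end{theorem}

\begin{remark}
Both thresholds are exact for the class. A particular plant with a
particular cost may need less convexity. Likewise, \cite[Lem.~4]{BD2} uses
the Lipschitz constant of $S^\top\nabla\Phi_y(k_y(\cdot))$ on $\mc U$,
which for some costs is smaller than $L\|S\|^2$. The theorems make no claim
when $\mu$ equals the threshold.
\end{remark}

\section{Thresholds for monotone networks}\label{sec:networks}

The graph of a monotone plant has the states as vertices, and an edge
$i\to i'$ whenever $i\neq i'$ and $A_{i'i}>0$. An \emph{input-output path}
is a directed path of distinct states $i_1,\dots,i_r$, $r\geq1$, such that
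row $i_1$ of $B$ and column $i_r$ of $C$ are nonzero. The \emph{depth} of
the plant is the largest such $r$. It is at most $n$, and can be much
smaller. For instance, a network that is actuated and measured at one and
the same compartment has depth $1$, however large it is.

For $d\geq1$, let $\mc M_d$ be the set of transfer functions of
single-input single-output monotone plants with unit steady-state gain and
depth at most $d$. Let $\mc A_d\subset\mc M_d$ be the subset obtained from
acyclic graphs. Every monotone plant of depth at most $d$ is of class
$\mc M_d$, and of class $\mc A_d$ if it is acyclic. Conversely, the
counterexamples in Theorems~\ref{th:fixed} and \ref{th:varying} consist of
time-scaled shapes placed side by side. For $\mc M_d$ (respectively,
$\mc A_d$), they are therefore monotone (respectively, monotone and
acyclic) plants of depth at most $d$.

\begin{theorem}\label{th:depth}
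Let $d\geq1$, and let $c_d$ be as in \eqref{eq:cd}.
\begin{enumerate}
\item[(i)] $\kappa(\mc M_d)=\gamma(\mc M_d)=\gamma(\mc A_d)=c_d$.
\item[(ii)] $\kappa(\mc A_d)=\kappa(\{(1+s)^{-d}\})$. If $d\geq2$, then
$c_{d-1}\leq\kappa(\mc A_d)<c_d$.
\item[(iii)] $\kappa(\mc A_1)=1/8$ and $\kappa(\mc A_2)=5/27$.
\end{enumerate}
\end{theorem}

The first values of $c_d$ are $1/8$, $1/4$, $0.346\ldots$ and $27/64$, and
$c_d=1-\pi^2/(2d)+O(d^{-2})$. Hence the factor $1$ in \eqref{eq:smallgain}
can be lowered for every linear monotone plant, and it is recovered in the
limit of infinite depth.

\begin{remark}
The gap between $\kappa(\mc A_d)$ and $\kappa(\mc M_d)$ has a simple cause.
In an acyclic network, each state on a path contributes phase lag. A state
with a long recycle loop can contribute phase lead at some frequencies,
and the loop need not increase the depth. A time-varying cost erases the
distinction between lead and lag.
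\end{remark}

The bound $c_d$ also holds when the flow out of each compartment is a
nonlinear function of its content, as with Michaelis--Menten kinetics.
Consider
\begin{align}\label{eq:nlplant}
 \dot x=A\sigma(x)+Bu+w,\qquad y=C\sigma(x),
\end{align}
where $\sigma(x)=(\sigma_i(x_i))_{i=1}^n$ and each $\sigma_i:\R\to\R$ is
locally Lipschitz and strictly increasing. Suppose that $-A^{-1}(Bu+w)$
lies in the range of $\sigma$ for every $u\in\mc U$. Then each such $u$ has
a unique equilibrium, with output $k_y(u)$, and $x^\star$ now denotes the
equilibrium for $u^\star$.

\begin{theorem}\label{th:nonlinear}
In this setting, let $(A,B,C)$ be monotone with $A$ Hurwitz and depth at
most $d$. Let Assumption~\ref{asm:cost} hold, with $\mu>c_dL\|S\|^2$. Then
$(x^\star,u^\star)$ is globally asymptotically stable for
\eqref{eq:nlplant},\eqref{eq:ofo}, for every $\alpha>0$.
\end{theorem}

No bound on the slopes of $\sigma$ is required. The constant cannot be
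lowered, because $\sigma$ may be the identity.

\section{Examples}\label{sec:examples}

The following three examples can be checked by hand.

\subsection{A two-state plant}

The linear example in \cite{BD2} has $G(s)=1/(2s^2+4s+1)$, $S=1$ and $L=2$.
Condition \eqref{eq:smallgain} asks for $\mu>2$, and $\mu=2.2$ is used
there. Since $G$ is a product of two lags, it is of class $\mc A_2$.
Theorem~\ref{th:fixed} thus allows any $\mu>10/27$, for every convex
$2$-smooth output cost. With the quadratic costs of that example and
inactive constraints, the loop rejects the fraction $2/(2+\mu)$ of a
constant output offset. This is $48\%$ for $\mu=2.2$ and $84\%$ for
$\mu=0.38$. For comparison, the Routh test for this one plant and these
costs gives local exponential stability at all gains exactly when
$\mu>1/(4+2\sqrt2)\approx0.146$.

\subsection{Decoupled lags}

A single lag with quadratic costs is stable for all $\mu,\alpha>0$. This
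fails once the costs couple several lags. Take the time constants $1/3$
and $3$, whose responses at $\omega=1$ are $z_1=0.9-0.3\jj$ and
$z_2=0.1-0.3\jj$. Let $a=(\sqrt{0.3},\sqrt{0.7})$, $b=(z_1a_1,z_2a_2)$, and
let $Q$ be the projector on $(\sqrt{0.3},-\sqrt{0.7})$. Then
$a^*Qb=-0.08-0.048\jj$. By the construction in
Appendix~\ref{app:converse}, a plant made of two copies of each lag
oscillates at $\alpha=125/6$ under suitable quadratic costs with $L=1$,
for any $\mu<0.08$.

\subsection{A rotating cost}

Let $G(s)=(1+s)^{-2}I_2$, $w=0$, $\mc U=[-2,2]^2$, $\Phi_u(u)=|u|^2/8$, and
\begin{align*}
 \Phi_y(y,t)=\tfrac12\big(y_1\cos(t+\tfrac\pi4)+y_2\sin(t+\tfrac\pi4)\big)^2.
\end{align*}
Here $\mu=1/4>5/27$ and $L=1$. If the cost is frozen at any instant, the
origin is globally asymptotically stable at every gain. With the cost
rotating and $\alpha=4$, the loop has the solution
$u(t)=(\cos t,\sin t)$, $y(t)=\frac12(\sin t,-\cos t)$, even though the
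minimizer stays at the origin.

\section{Research directions}\label{sec:directions}

For linear plants with known channel shapes and unknown time constants, we
have identified the exact amount of convexity that replaces timescale
separation. Our counterexamples use several inputs and coupled costs. The
exact constants for a single input, for separable costs, or for one
prescribed graph may be smaller, and we have not determined them. We also
do not know whether $\kappa(\mc A_d)$ remains sufficient for acyclic plants
of the form \eqref{eq:nlplant}. It would be useful, finally, to have
similar formulas for sampled-data controllers.

\appendix

\subsection{Proof of Proposition~\ref{prop:basic}}\label{app:basic}

We begin with a computation that is used several times. Fix $c>0$, points
$z_1,\dots,z_r\in\Cx$, and weights $\lambda_k\geq0$ with sum $1$. Define
$a,b\in\Cx^r$ by
\begin{align}\label{eq:ab}
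 a_k=\sqrt{\lambda_k},\qquad b_k=z_ka_k,
\end{align}
and put $q=\zeta b-(1+\jj\eta)a$. The function
\begin{align}\label{eq:J}
\begin{aligned}
 J(\zeta,\eta)&=\textstyle\sum_k\lambda_k|1+\jj\eta-\zeta z_k|^2-4c\re\zeta\\
 &=|q|^2-4c\re\zeta
\end{aligned}
\end{align}
is convex, with differential
$2\re((q^*b-2c)\,d\zeta)+2\im(q^*a)\,d\eta$. So $(\zeta,\eta)$ minimizes
$J$ on $\Cx\times\R_{\geq0}$ if and only if
\begin{align}\label{eq:kkt}
 q^*b=2c,\quad \im(q^*a)\geq0,\quad \eta\im(q^*a)=0.
\end{align}

\begin{lemma}\label{lem:lower}
Let $z_\circ=2c+\sum_k\lambda_kz_k$. If $\im z_\circ\leq0$ and
$\sum_k\lambda_k|z_k|^2=|z_\circ|^2$, then $J\geq0$ on
$\Cx\times\R_{\geq0}$. If also all $z_k$ belong to $\mc Z$, then
$\kappa(\mc G)\geq c$.
\end{lemma}

\begin{proof}
We have $z_\circ\neq0$, since otherwise $b=0$ and $z_\circ=2c$. Take
$\zeta=1/z_\circ$ and $\eta=0$. Then
$q^*b=z_\circ-\sum_k\lambda_kz_k=2c$ and $q^*a=-2c\bar\zeta$, so
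\eqref{eq:kkt} holds. Moreover, $|q|^2=\zeta q^*b-q^*a=4c\re\zeta$, so the
minimum of $J$ is zero. The last claim follows because the weighted sum in
\eqref{eq:J} is at most $\rho(\zeta,\eta)^2$.
\end{proof}

Lemma~\ref{lem:lower}, with weights $\frac14,\frac34$ at the points $1,0$,
gives $\kappa(\mc G)\geq\frac18$. The inequality
$\kappa(\mc G)\leq\gamma(\mc G)$ is immediate. Since $0,1\in\mc Z$, we have
$\rho^2\geq1+\eta^2$ and $\rho\geq|\zeta|/2$. Thus the objectives in
\eqref{eq:kappa} and \eqref{eq:gamma} have compact sublevel sets, and the
minima are attained. Finally, under Assumption~\ref{asm:class}, entry
$(l,k)$ of $(1+\jj\eta)S-\zeta G(\jj\omega)$ has modulus at most
$\rho(\zeta,\eta)S_{lk}$. Entrywise domination by a nonnegative matrix
implies domination in norm, which proves \eqref{eq:entrywise}.

\subsection{Proof of Theorem~\ref{th:fixed}(i)}

Let $(\zeta,\eta)$ attain \eqref{eq:kappa}, and write
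$\zeta=\zeta_1+\jj\zeta_2$ and $\rho=\rho(\zeta,\eta)$. Take $K_G$ with
$\|S-G(\jj\omega)\|\leq K_G\omega$ for all $\omega\geq0$, and fix
$\delta>0$ so small that
\begin{align*}
 \epsilon:=\mu-\frac{L(\rho\|S\|+\zeta_1K_G\delta)^2}{4\zeta_1}>0.
\end{align*}
Let $\Lambda:H^1(\R)\to L^2(\R)$ be the Fourier multiplier with symbol
$\delta+|\omega|$. Plancherel's theorem and the identity
$\int_\R(1-\cos\omega\tau)\tau^{-2}d\tau=\pi|\omega|$ give, for
$f_1\in L^2$ and $f_2\in H^1$,
\begin{align}\label{eq:Lambda}
 \langle f_1,\Lambda f_2\rangle=\delta\langle f_1,f_2\rangle
 +\frac1{2\pi}\int_\R\langle D_\tau f_1,D_\tau f_2\rangle\frac{d\tau}{\tau^2},
\end{align}
where $D_\tau f=f(\cdot+\tau)-f$. Fubini's theorem applies because
$|\omega||\hat f_1||\hat f_2|$ is integrable. Below, $K$ denotes constants
that depend neither on the solution nor on the horizon $T$.

\emph{Step 1: error coordinates.} Put $v=u-u^\star$, $\xi=x-x^\star$, and
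\begin{align*}
 \varphi(v)&=\nabla\Phi_u(u^\star+v)+S^\top\nabla\Phi_y(y^\star),\\
 \psi(y)&=\nabla\Phi_y(y^\star+y)-\nabla\Phi_y(y^\star).
\end{align*}
Both maps are gradients. Almost everywhere,
\begin{align}\label{eq:error}
 \dot\xi=A\xi+Bv,\quad
 \tfrac1\alpha\dot v+\varphi(v)+\nu+S^\top\psi(C\xi)=0,
\end{align}
where $\nu(t)\in\mathrm N_{\mc U}(u(t))$ is bounded and orthogonal to
$\dot v(t)$. The set
\begin{align*}
 \mc R=\{(v,\varphi(v)+\nu)\mid u^\star+v\in\mc U,\
 \nu\in\mathrm N_{\mc U}(u^\star+v)\}
\end{align*}
is the graph of a $\mu$-strongly monotone operator. It contains $(0,0)$ by
optimality of $u^\star$.

\emph{Step 2: truncation.} Fix $T>0$. Let $\tilde v=v$ on $[0,T]$. On the
two \emph{ramps} $[-|v(0)|,0]$ and $[T,T+|v(T)|]$, let $\tilde v$ move at
unit speed along the segments from $0$ to $v(0)$ and from $v(T)$ to $0$.
Elsewhere, let $\tilde v=0$. Define $h=\varphi(v)+\nu$ on $[0,T]$,
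$h=\varphi(\tilde v)$ on the ramps, and $h=0$ elsewhere. By convexity of
$\mc U$, we have $(\tilde v,h)\in\mc R$ almost everywhere.

Let $\tilde\xi$ be the response of $\dot\xi=A\xi+B\tilde v$ from rest, and
put $\tilde y=C\tilde\xi$ and $f=\psi(\tilde y)$. Then
$\tilde v,\tilde y,f\in H^1(\R)$. Define the residual
\begin{align}\label{eq:res}
 e=\tfrac1\alpha\dot{\tilde v}+h+S^\top f.
\end{align}
With $\ell(t)=|v(t)|+|\xi(t)|$, we claim that
\begin{align}\label{eq:resbound}
 \|e\|_2^2\leq K\big(\ell(0)+\ell(0)^2+\ell(T)+\ell(T)^2\big).
\end{align}
Before the first ramp, $e=0$. On the ramps, $|e|\leq K$ because $\mc U$ is
compact. On $[0,T]$, \eqref{eq:error} gives $|e|\leq K|\tilde\xi-\xi|$, and
$\tilde\xi-\xi$ decays exponentially from a value of norm at most
$K\ell(0)$. After the second ramp, $|e|\leq K|\tilde\xi|$, and $\tilde\xi$
decays exponentially from a value of norm at most $K(\ell(0)+\ell(T))$.
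This proves \eqref{eq:resbound}.

\emph{Step 3: multiplier estimate.} Since $\varphi,\psi$ are gradients,
$\tilde v,\tilde y$ vanish at $\pm\infty$, and $\nu\perp\dot v$, we have
\begin{align}\label{eq:popov}
 \langle h,\dot{\tilde v}\rangle=0,\qquad\langle f,\dot{\tilde y}\rangle=0.
\end{align}
By \eqref{eq:Lambda}, the properties of $\mc R$, and \eqref{eq:coco},
\begin{align}\label{eq:zf}
 \langle h-\mu\tilde v,\Lambda\tilde v\rangle\geq0,\qquad
 \langle f,\Lambda(\tilde y-f/L)\rangle\geq0.
\end{align}
Pair \eqref{eq:res} with $\Lambda\tilde v+\eta\dot{\tilde v}$. Using
$\langle\dot{\tilde v},\Lambda\tilde v\rangle=0$, $\eta\geq0$,
\eqref{eq:popov} and \eqref{eq:zf}, we get
\begin{align*}
 \langle e,\Lambda\tilde v+\eta\dot{\tilde v}\rangle
 \geq{}&\mu\langle\tilde v,\Lambda\tilde v\rangle
 +\tfrac{\zeta_1}{L}\langle f,\Lambda f\rangle\\
 &+\langle f,S(\Lambda\tilde v+\eta\dot{\tilde v})
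 -\zeta_1\Lambda\tilde y-\zeta_2\dot{\tilde y}\rangle.
\end{align*}
In terms of the Fourier transforms $\hat v,\hat f$ of the real signals
$\tilde v,f$, the right-hand side is
\begin{align*}
 \frac1\pi\int_0^\infty(\delta+\omega)\Big[\mu|\hat v|^2
 +\tfrac{\zeta_1}{L}|\hat f|^2+\re(\hat f^*E\hat v)\Big]d\omega,
\end{align*}
where
\begin{align*}
 E=\tfrac{\omega}{\delta+\omega}\big((1+\jj\eta)S-\zeta G(\jj\omega)\big)
 +\tfrac{\delta}{\delta+\omega}\big(S-\zeta_1G(\jj\omega)\big).
\end{align*}
Since $1\in\mc Z$, we have $|1-\zeta_1|\leq\rho$, and so
$\|S-\zeta_1G(\jj\omega)\|\leq\rho\|S\|+\zeta_1K_G\omega$. Together with
\eqref{eq:entrywise}, this gives $\|E\|\leq\rho\|S\|+\zeta_1K_G\delta$.
Completing the square in $|\hat f|$ shows that the bracket is at least
$\epsilon|\hat v|^2$. Therefore
\begin{align*}
 \delta\epsilon\|\tilde v\|_2^2\leq
 K\|e\|_2(\|\tilde v\|_2+\|\dot{\tilde v}\|_2).
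\end{align*}
Pairing \eqref{eq:res} with $\dot{\tilde v}$ alone, and using
$\|f\|_2\leq K\|\tilde v\|_2$, gives
$\|\dot{\tilde v}\|_2\leq K(\|e\|_2+\|\tilde v\|_2)$. The last two bounds
imply
\begin{align}\label{eq:H1}
 \|\tilde v\|_2+\|\dot{\tilde v}\|_2\leq K\|e\|_2.
\end{align}

\emph{Step 4: conclusion.} The function $\ell$ is bounded, so
\eqref{eq:resbound} and \eqref{eq:H1} show that $v\in H^1(0,\infty)$. Hence
$v(t)\to0$, and then $\xi(t)\to0$. Now let $T\to\infty$ in
\eqref{eq:resbound} and \eqref{eq:H1}. Since
$\sup_t|\tilde v(t)|^2\leq2\|\tilde v\|_2\|\dot{\tilde v}\|_2$, we obtain
$\sup_t|v(t)|^2\leq K(\ell(0)+\ell(0)^2)$. As $A$ is Hurwitz, this proves
Lyapunov stability.

\subsection{Proof of Theorem~\ref{th:fixed}(ii)}\label{app:converse}

Let $\kappa=\kappa(\mc G)$, and let $(\zeta,\eta)$ attain \eqref{eq:kappa}.
The convex function $\rho(\zeta',\eta')^2-4\kappa\re\zeta'$ is nonnegative
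on $\Cx\times\R_{\geq0}$ and vanishes at $(\zeta,\eta)$. By
Carath\'eodory's theorem in $\R^3$, a subgradient certifying this minimum
is a convex combination of the gradients at $r\leq4$ active points
$z_k\in\mc Z$. For these points and weights, and with $\kappa$ in place of
$c$, the function \eqref{eq:J} has minimum value zero at $(\zeta,\eta)$.
Thus $|q|^2=4\kappa\re\zeta>0$, and \eqref{eq:kkt} holds with
$q^*b=2\kappa$. Taking real parts in $|q|^2=\zeta q^*b-(1+\jj\eta)q^*a$
gives $\re(q^*a)=-2\kappa\re\zeta$. For the projector $Q_0=qq^*/|q|^2$, we
obtain
\begin{align*}
 \re(a^*Q_0b)=-\kappa,\qquad\im(a^*Q_0b)\leq0.
\end{align*}

We next make the second inequality strict. Multiply the weights by
$1-\epsilon$, append the points $1$ and $0$ with weight $\epsilon/2$ each,
redefine $r,a,b$ accordingly, and put
\begin{align*}
 Q=\operatorname{diag}\Big(Q_0,\ \tfrac12
 \begin{bmatrix}1&\jj\\-\jj&1\end{bmatrix}\Big).
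\end{align*}
This is a Hermitian projector, and $a^*Qb$ equals $1-\epsilon$ times the
previous value, plus $\epsilon(1-\jj)/4$. For small $\epsilon>0$,
\begin{align}\label{eq:open}
 \re(a^*Qb)<-c,\qquad\im(a^*Qb)<0.
\end{align}
These inequalities survive small changes of the points, with $a$ and $Q$
held fixed. We may thus assume that $z_k=g_k(\jj\tau_k)$ with
$g_k\in\mc G$ and $\tau_k>0$.

Set $\alpha=-1/\im(a^*Qb)$ and $h=-Qb-(c+\jj/\alpha)a$. By \eqref{eq:open},
$\alpha>0$, and $a^*h$ is real and positive. Hence $R=cI+hh^*/(a^*h)$ is
Hermitian, $R\succeq cI$, and $Ra=ca+h$. That is,
\begin{align}\label{eq:mode}
 \jj a=-\alpha(Ra+Qb).
\end{align}
Identify $\Cx^r$ with $\R^{2r}$, where $2r\leq12$. Let the plant apply
$g_k(\tau_ks)$ separately to the real and imaginary parts of $u_k$, with
$w=0$. Take $\Phi_u(u)=\frac12u^*Ru$, $\Phi_y(y)=\frac12y^*Qy$ and
$\mc U=[-2,2]^{2r}$. The periodic response to $u(t)=ae^{\jj t}$ is
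$y(t)=be^{\jj t}$. This input stays in the interior of $\mc U$, and it
satisfies \eqref{eq:ofo} by \eqref{eq:mode}.

\subsection{Proof of Theorem~\ref{th:varying}}

\emph{(i)} Let $\zeta>0$ attain \eqref{eq:gamma}, and choose
$\varrho>\rho(\zeta,0)\|S\|$ with $L\varrho^2/(4\zeta)\leq\mu$. By
\eqref{eq:entrywise} and the bounded real lemma, there is $P\succ0$ such
that
\begin{align}\label{eq:form}
 2\xi^\top P(A\xi+Bv)+|\zeta C\xi-Sv|^2-\varrho^2|v|^2
\end{align}
is negative definite in $(\xi,v)$. Let $(\xi,v)$ be the difference of two
solutions, and let $f$ be the difference of their output gradients. Strong
convexity, monotonicity of the normal cone and \eqref{eq:coco} give, almost
everywhere,
\begin{align}\label{eq:ctrl}
\begin{aligned}
 \tfrac{d}{dt}\tfrac{|v|^2}{2\alpha}
 &\leq-\mu|v|^2-\langle f,Sv\rangle\\
 &\leq-\mu|v|^2+\langle f,\zeta C\xi-Sv\rangle-\tfrac\zeta L|f|^2\\
 &\leq-\mu|v|^2+\tfrac{L}{4\zeta}|\zeta C\xi-Sv|^2.
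\end{aligned}
\end{align}
Thus the derivative of $\frac{L}{4\zeta}\xi^\top P\xi+\frac1{2\alpha}|v|^2$
is at most $\frac L{4\zeta}$ times \eqref{eq:form}, which proves
exponential decay.

\emph{(ii)} Let $\gamma=\gamma(\mc G)$. We argue as in
Appendix~\ref{app:converse}, but minimize over real $\zeta$ with $\eta=0$.
This yields points of $\mc Z$ and weights for which $q=\zeta b-a$ satisfies
$|q|^2=4\gamma\zeta$ and $\re(q^*b)=2\gamma$. Hence
$\re(q^*a)=-2\gamma\zeta$. The map $Qe=q\re(q^*e)/|q|^2$ is an orthogonal
projector of $\R^{2r}$, and $\re(a^*Qb)=-\gamma<-c$. As before, we may take
$z_k=g_k(\jj\tau_k)$ while keeping $\re(a^*Qb)<-c$.

For the given $\alpha$, let $h=-Qb-(c+\jj/\alpha)a$, so that $\re(a^*h)>0$.
The map $R:e\mapsto ce+h\re(h^*e)/\re(a^*h)$ is symmetric on $\R^{2r}$,
and it satisfies $R\succeq cI$ and \eqref{eq:mode}. Build the plant and the
box as in Appendix~\ref{app:converse}, and take as costs the quadratic
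forms with Hessians $e^{\jj t}Re^{-\jj t}$ and $e^{\jj t}Qe^{-\jj t}$. Then
$u(t)=ae^{\jj t}$, $y(t)=be^{\jj t}$ is again a solution.

\subsection{Preliminary results for the proof of Theorem~\ref{th:depth}}

From here on, $\theta=\pi/(d+2)$ and $\zeta_d=\cos^{-d}\theta$, so that
$c_d=(2\cos\theta)^2/(4\zeta_d)$. The first lemma is a form of the secant
criterion, and its proof follows the idea in \cite{AS06}. The second uses
the classical loop-erasure decomposition of walks \cite{Lawler}. We state
both for linear maps, because Theorem~\ref{th:nonlinear} needs this
generality.

\begin{lemma}\label{lem:product}
If $F_1,\dots,F_d$ are firmly nonexpansive, then
$\|I-\zeta_dF_d\cdots F_1\|\leq2\cos\theta$. If $d\geq2$ and every $F_k$ is
multiplication by the same number $\beta$ on $\Cx\cong\R^2$, equality
requires $\beta=e^{\pm\jj\theta}\cos\theta$.
\end{lemma}

\begin{proof}
The map $(f_0,\dots,f_{d+1})\mapsto(-f_{d+1},f_0,\dots,f_d)$ is orthogonal,
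and its $(d+2)$-th power is $-I$. The eigenvalues of its symmetric part are
therefore at most $\cos\theta$, so
\begin{align}\label{eq:shift}
 \sum_{k=1}^{d+1}\langle f_k,f_{k-1}\rangle-\langle f_0,f_{d+1}\rangle
 \leq\cos\theta\sum_{k=0}^{d+1}|f_k|^2.
\end{align}
Given $f_0$, put $f_k=F_kf_{k-1}/\cos\theta$ for $1\leq k\leq d$, and
$f_{d+1}=(f_d-f_0)/(2\cos\theta)$. Since
$\langle f_k,f_{k-1}\rangle\geq\cos\theta|f_k|^2$ for $1\leq k\leq d$,
\eqref{eq:shift} implies
$\langle f_{d+1},f_d-f_0\rangle\leq\cos\theta(|f_0|^2+|f_{d+1}|^2)$. This
is $|f_d-f_0|\leq2\cos\theta|f_0|$, as claimed.

Equality for some $f_0\neq0$ forces equality in \eqref{eq:shift}. Then
$(f_k)$ is an eigenvector of the symmetric part, and
$f_0+f_2=2\cos\theta f_1$. In the scalar case with $d\geq2$, this means
that $\beta/\cos\theta=e^{\pm\jj\theta}$.
\end{proof}

For a monotone plant, write $A=D(M-I)$, where $D$ is positive diagonal and
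$M$ is nonnegative with zero diagonal. Since $A$ is Hurwitz, the spectral
radius of $M$ is less than $1$. Put $\bar B=D^{-1}B$. We let matrices act
on tuples of vectors by linear combination.

\begin{lemma}\label{lem:erase}
Let the plant be monotone with depth at most $d$. Let $F_1,\dots,F_n$ be
firmly nonexpansive maps on a Euclidean space $\mc H$. For every
$v\in\mc H^m$, the equations
\begin{align}\label{eq:network}
 \xi_i=F_i[M\xi+\bar Bv]_i,\qquad i=1,\dots,n,
\end{align}
have a unique solution $\xi\in\mc H^n$. It satisfies
$[C\xi]_l=\sum_kT_{lk}v_k$, for linear maps $T_{lk}$ with
$\|S_{lk}I-\zeta_dT_{lk}\|\leq2S_{lk}\cos\theta$.
\end{lemma}

\begin{proof}
The Neumann series of \eqref{eq:network} is dominated by $\sum_NM^N$, so it
converges absolutely. It gives the unique solution, with
\begin{align*}
 T_{lk}=\sum C_{li_N}M_{i_Ni_{N-1}}\cdots M_{i_2i_1}\bar B_{i_1k}\,
 F_{i_N}\cdots F_{i_1},
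\end{align*}
where the sum runs over all walks $(i_1,\dots,i_N)$. Replacing every $F_i$
by $1$ gives $S_{lk}$.

Cut a walk after its last visit to $\iota_1=i_1$. If anything remains, call
the next vertex $\iota_2$, cut after the last visit to $\iota_2$, and
continue. This is a bijection between walks and simple paths
$\iota=(\iota_1,\dots,\iota_r)$ equipped, for each $b\leq r$, with a
possibly trivial closed walk at $\iota_b$ that avoids
$\iota_1,\dots,\iota_{b-1}$. Summing over the closed walks gives
\begin{align*}
 T_{lk}=\textstyle\sum_\iota W_\iota\,\Gamma_r\cdots\Gamma_1.
\end{align*}
Here $W_\iota\geq0$ is the scalar weight of the path, which is zero unless
$r\leq d$, and the maps $\Gamma_b$ depend on $\iota$.

A closed walk at $\iota_b$ is a sequence of first returns. Hence
$\Gamma_b=\sum_{N\geq0}(FH_b)^NF$, where $F=F_{\iota_b}$, and $H_b$ is the
sum, over the admissible first returns, of their scalar weight times the
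product of the maps at their interior vertices. Let $h_b$ be the total
scalar weight of these returns. Then $\|H_b\|\leq h_b$. Also $h_b<1$,
because $\sum_Nh_b^N$ is at most a diagonal entry of $(I-M)^{-1}$.

If $f=\Gamma_be$, then $f=F(e+H_bf)$, and so
$|f|^2\leq\langle f,e\rangle+h_b|f|^2$. Thus $(1-h_b)\Gamma_b$ is firmly
nonexpansive. After padding with identities, $T_{lk}$ is a combination of
products of $d$ firmly nonexpansive maps, with the nonnegative coefficients
$W_\iota/\prod_b(1-h_b)$. These coefficients do not depend on the $F_i$, so
they sum to $S_{lk}$. Lemma~\ref{lem:product} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:depth}}

\emph{(i)} Apply Lemma~\ref{lem:erase} with $\mc H=\Cx$ and
$F_i=(1+\jj\omega/D_{ii})^{-1}$, so that $T_{lk}=G_{lk}(\jj\omega)$. For
$\mc M_d$ this gives $\rho(\zeta_d,0)\leq2\cos\theta$. Hence all three
constants are at most $c_d$.

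For the lower bounds, let
\begin{align*}
 \phi=(1+\jj\tan\theta)^{-d}=e^{-\jj d\theta}\cos^d\theta.
\end{align*}
Give $\phi$ and $\bar\phi$ weight $\frac12$ each, and take $c=c_d$. Since
$\cos d\theta=-\cos2\theta$, we have $z_\circ=\cos^d\theta=|\phi|$, and
Lemma~\ref{lem:lower} applies. For real $\zeta$ and $\eta=0$, it reads
$|1-\zeta\phi|^2\geq4c_d\zeta$. As $(1+s)^{-d}\in\mc A_d$, we conclude that
$\gamma(\mc A_d)\geq c_d$.

To obtain $\kappa(\mc M_d)\geq c_d$, it remains to show that $\bar\phi$
lies in the set $\mc Z$ of $\mc M_d$. Consider one state with a recycle
loop,
\begin{align*}
 \epsilon\dot x_0&=u-x_0+\beta(x_N-x_0),\\
 \tfrac\tau N\dot x_i&=x_{i-1}-x_i,\qquad i=1,\dots,N,
\end{align*}
with output $x_0$ and $\epsilon,\beta,\tau>0$. Its matrix is Metzler and
irreducible, with nonpositive row sums, one of which is negative. Hence it
is Hurwitz. Its transfer function $g$ satisfies
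\begin{align*}
 1/g(s)=1+\epsilon s+\beta\big(1-(1+\tau s/N)^{-N}\big).
\end{align*}
In a cascade of $d$ copies, no input-output path can enter a recycle loop,
since it would have to revisit $x_0$. So $g^d\in\mc M_d$. Take
$\tau=2\pi-\delta$ and $\beta=\tan\theta/\delta$. As $N\to\infty$ and
$\epsilon\to0$, we get $1/g(\jj)\to1+\beta(1-e^{\jj\delta})$. This tends to
$1-\jj\tan\theta$ as $\delta\to0$, so $\bar\phi$ is a limit of values
$g(\jj)^d$.

\emph{(ii)} Let $\mc E$ be the set $\mc Z$ of $\{(1+s)^{-d}\}$, namely
\begin{align*}
 \mc E=\{e^{-\jj dt}\cos^dt\mid0\leq t\leq\pi/2\}.
\end{align*}
In an acyclic graph, every walk is a simple path. Thus, for $g\in\mc A_d$
and $\omega>0$, the value $g(\jj\omega)$ is a convex combination of
products $\prod_{k=1}^de^{-\jj t_k}\cos t_k$, with $t_k\in[0,\pi/2)$. Let
$t$ be the mean of the $t_k$. By concavity of $\log\cos$, such a product
lies on the segment from $0\in\mc E$ to $e^{-\jj dt}\cos^dt$. Therefore the
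sets $\mc Z$ of the two families have the same convex hull, and the
families have the same $\rho$ and $\kappa$.

Let $d\geq2$. The point of $\mc E$ with $t=\pi/(d+1)$ has real part
$-c_{d-1}$ and negative imaginary part. Lemma~\ref{lem:lower}, with this
single point, gives $\kappa(\mc A_d)\geq c_{d-1}$.

By Lemma~\ref{lem:product}, the maximum $2\cos\theta$ of $|1-\zeta_dz|$ on
$\mc E$ is attained only at $z=\phi$. So the function
$\chi\mapsto\rho(\zeta_d+\jj\chi,0)^2$ is differentiable at $\chi=0$, with
derivative $2\im\phi<0$. A small $\chi>0$ then gives
$\kappa(\mc A_d)<c_d$.

\emph{(iii)} For $d=1$, combine Proposition~\ref{prop:basic} with
$\gamma(\mc A_1)=c_1=\frac18$. For $d=2$, put
\begin{align*}
 c=\tfrac5{27},\qquad\omega_0=\sqrt{8/3},\qquad
 z_\circ=\tfrac5{11}-\tfrac{4}{33}\omega_0\jj.
\end{align*}
For $z=(1+\jj\omega)^{-2}$, direct expansion gives
\begin{align*}
 4c\re z_\circ-|z-z_\circ|^2
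 =\frac{\omega(\omega-\omega_0)^2(\omega+2\omega_0)}{11(1+\omega^2)^2},
\end{align*}
which is nonnegative for $\omega\geq0$. The choice $\zeta=1/z_\circ$,
$\eta=0$ in \eqref{eq:kappa} thus shows that $\kappa(\mc A_2)\leq c$.

Conversely, place weight $\frac5{27}$ at $z_1=1$ and weight $\frac{22}{27}$
at $z_2=(1+\jj\omega_0)^{-2}=-(15+18\omega_0\jj)/121$. Then
$2c+\sum_k\lambda_kz_k=z_\circ$ and
$\sum_k\lambda_k|z_k|^2=\frac{73}{297}=|z_\circ|^2$.
Lemma~\ref{lem:lower} gives $\kappa(\mc A_2)\geq c$.

\subsection{Proof of Theorem~\ref{th:nonlinear}}

Take $\zeta=\zeta_d$, and choose $\varrho>2\|S\|\cos\theta$ with
$L\varrho^2/(4\zeta)\leq\mu$. We first show that \eqref{eq:form} is
negative definite for some \emph{diagonal} $P\succ0$. We use a separation
argument of the kind introduced in \cite{BBP}. Consider the quadratic forms
\begin{align*}
 q_0&=|\zeta C\xi-Sv|^2-\varrho^2|v|^2,\\
 q_i&=\xi_i[A\xi+Bv]_i,\qquad i=1,\dots,n.
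\end{align*}
Suppose that no nonnegative combination of them is negative definite.
Separating the cone that they generate from the open cone of negative
definite matrices, we find a nonzero $X\succeq0$ whose trace pairing with
each form is nonnegative. Write $X$ as the Gram matrix of vectors
$\xi_1,\dots,\xi_n,v_1,\dots,v_m$ in $\mc H=\R^{n+m}$, not all zero. With
$e_i=[M\xi+\bar Bv]_i$, the pairings read
\begin{align*}
 |\zeta C\xi-Sv|\geq\varrho|v|,\qquad|\xi_i|^2\leq\langle\xi_i,e_i\rangle.
\end{align*}
Put $F_i=\xi_i\xi_i^\top/\langle\xi_i,e_i\rangle$ if $\xi_i\neq0$, and
$F_i=0$ otherwise. Then $0\preceq F_i\preceq I$, so $F_i$ is firmly
nonexpansive, and \eqref{eq:network} holds. Lemma~\ref{lem:erase} gives
$|[\zeta C\xi-Sv]_l|\leq2\cos\theta\sum_kS_{lk}|v_k|$, and hence
$|\zeta C\xi-Sv|\leq2\|S\||v|\cos\theta$. It follows that $v=0$, and then
$\xi=0$ by uniqueness in \eqref{eq:network}. This is a contradiction.

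Some nonnegative combination is therefore negative definite. This is an
open condition, so we may take all coefficients positive and normalize that
of $q_0$ to $1$. We obtain the required diagonal $P$.

Now let $\xi=\sigma(x)-\sigma(x^\star)$ and $v=u-u^\star$, so that
$\dot x=A\xi+Bv$ and $y-y^\star=C\xi$. Define
\begin{align*}
 V=\frac{|v|^2}{2\alpha}+\frac{L}{2\zeta}\sum_{i=1}^nP_{ii}
 \int_{x_i^\star}^{x_i}\big(\sigma_i(s)-\sigma_i(x_i^\star)\big)ds.
\end{align*}
Since each $\sigma_i$ is strictly increasing, $V$ is positive definite
about $(x^\star,u^\star)$ and radially unbounded. The estimate
\eqref{eq:ctrl} holds with $f=\nabla\Phi_y(y)-\nabla\Phi_y(y^\star)$.
Thus, almost everywhere, $\dot V$ is at most $\frac L{4\zeta}$ times
\eqref{eq:form}. This bound is continuous in $(x,u)$ and negative away from
$(x^\star,u^\star)$, which proves global asymptotic stability.

\end{document}
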